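\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Hm}{\mathcal{H}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{What Ball Volumes Certify: Density One in Non-Integer Dimensions
and the Soundness of the Manifold Density Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The manifold density function validates the output of manifold learning by
comparing the volumes of its balls with those of a manifold. We ask what
passing this test proves. In general it does not even prove that the dimension
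is an integer: for every real $\alpha\ge 9$ we construct a compact metric space
in which every small ball has Hausdorff measure exactly
$\omega_\alpha r^\alpha$. This refutes the integrality assertion of the unit
density conjecture. Geodesic distances do not suffice either: in every
dimension $n\ge4$, some geodesic non-manifold has the ball volumes of the round
sphere at all centers and all radii. On the other hand, we prove that the test
is sound for Riemannian spaces with iterated conical singularities, in every
dimension and with no curvature bound. Ball counts at a single radius detect
every such singularity.
\end{abstract}

\textbf{Keywords} ~~ manifold learning, algorithm validation, Hausdorff
density, isodiametric inequality, stratified spaces

\section{Introduction}

A manifold learning algorithm returns a distance matrix, and in unsupervised
problems there is no true matrix to compare it with. Holmgren, Quist,
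Schupbach, Fasy and Rieck \cite{HQSFR} proposed to validate the output by
counting points in balls. Their \emph{manifold density function}, a variant of
Ripley's $K$-function, compares these counts with Euclidean volumes. They show
that uniform samples of Riemannian manifolds pass this test at small radii, and
they observe experimentally that some stratified spaces fail it. Validation,
however, needs the converse. If a space passes at every point and every radius,
is it a manifold? Is its dimension at least an integer?

For subsets of $\R^D$ with the chordal distance, these are classical questions.
If the Hausdorff measure of a set has density one almost everywhere, then the
dimension is an integer \cite{Marstrand} and the set is rectifiable
\cite{Mattila75}; see \cite{Preiss} for a much stronger result. Singularities
are still possible, as the cones of Kowalski and Preiss \cite{KP} and of Nimer
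\cite{Nimer} show.

A learned distance need not be chordal, and for general metrics much less is
known. Kirchheim \cite{Kirchheim} proved that rectifiable metric spaces have
density one. The converse is a longstanding conjecture, stated in \cite{JM},
which we call the \emph{unit density conjecture}: if a metric space has
positive finite $\alpha$-dimensional Hausdorff measure, with density one almost
everywhere, then $\alpha$ is an integer and the space is rectifiable. Preiss
and Ti\v{s}er \cite{PT} proved it for $\alpha=1$, and Julia and Merlo \cite{JM}
proved it for subsets of homogeneous groups with suitable norms. The value one
is essential. Balls in the snowflaked line $(\R,|x-y|^{1/\alpha})$ have measure
proportional to $r^\alpha$, but the density is $2^{1-\alpha}$.

The results we know that deduce manifold structure from intrinsic ball volumes
in general dimension assume a lower Ricci bound \cite{CC,Huang}. The
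characterization of the round sphere by its distance distribution in \cite{MN}
also uses curvature hypotheses in higher dimensions. Such hypotheses already
exclude the branchings and pinch points that a validation method should find.

\paragraph*{Contributions}
We study the converse under three successively stronger assumptions.
\begin{enumerate}
\item \emph{General metrics.} For every real $\alpha\ge9$, there is a compact
homogeneous space whose small balls have Hausdorff measure exactly
$\omega_\alpha r^\alpha$ (Theorem~\ref{thm:fractal}). Thus density one does
not force the dimension to be an integer.
\item \emph{Rectifiable geodesic metrics.} For every $n\ge4$, there are
geodesic spaces with exactly the ball volumes of $\Sp^n$, or of $\R^n$, that
are not manifolds (Theorem~\ref{thm:singular}).
\item \emph{Riemannian geodesic metrics with conical singularities.} Here the
converse is true. If the balls of one small radius have asymptotically equal
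volumes, there are no singular points (Theorem~\ref{thm:sound}). The resulting
statistic needs no estimate of the volume or the curvature
(Corollary~\ref{cor:test}).
\end{enumerate}
The first result rests on a norm that averages out the periodic oscillation of
a self-similar measure while preserving the sharp isodiametric inequality. The
second rests on an identity between distance distributions of spheres, and the
third on a rigidity theorem for the round sphere that needs no smoothness.

\section{Background}
We collect definitions and the standard results that we use.

\subsection{Definitions from Measure Theory}

Balls $B(x,r)$ are closed, and a space is \emph{proper} if they are compact.
For real $\alpha>0$, put $\omega_\alpha=\pi^{\alpha/2}/\Gamma(\alpha/2+1)$. The
Hausdorff measure $\Hm^\alpha$ is built from the gauge
$\omega_\alpha(\diam/2)^\alpha$, so $\Hm^n$ is the volume on a Riemannian
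$n$-manifold. The \emph{density} at $x$ is the limit of
$\Hm^\alpha(B(x,r))/(\omega_\alpha r^\alpha)$ as $r\to0$. A space is
\emph{$n$-rectifiable} if countably many Lipschitz images of subsets of $\R^n$
cover it up to an $\Hm^n$-null set. A Borel measure $\mu$ is
\emph{$\alpha$-uniform} if $\mu(B(x,r))=cr^\alpha$ for all $x$ and all $r>0$,
with a constant $c>0$. By Christensen's theorem, two $\alpha$-uniform measures
on a separable metric space are proportional \cite[Theorem 3.4]{MattilaBook}.

\begin{theorem}[Kirchheim \cite{Kirchheim}]\label{thm:kirchheim}
An $n$-rectifiable space of finite $\Hm^n$-measure has density one almost
everywhere. Moreover, let $\phi$ be a bi-Lipschitz map from an open subset of
$\R^n$ into a metric space. For almost every $x$, the limit
$|v|_x=\lim_{t\to0}d(\phi(x+tv),\phi(x))/|t|$ exists and is a norm, and the
pullback of $\Hm^n$ has Lebesgue density
$\omega_n/\mathrm{Leb}\{v:|v|_x\le1\}$ at $x$.
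\end{theorem}

\begin{lemma}[Recognizing Hausdorff Measure]\label{lem:recognize}
Let $\mu$ be a Borel measure on a proper metric space $\X$. Suppose that
$\mu(B(x,r))=v(r)$ for all $x$, where $v(r)/(\omega_\alpha r^\alpha)\to1$ as
$r\to0$. Then $\mu=\Hm^\alpha$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\mu(A)\le\omega_\alpha(\diam A/2)^\alpha$ for all compact sets $A$;
\item[(b)] $\alpha$ is an integer and $\X$ is $\alpha$-rectifiable.
\end{enumerate}
\end{lemma}
\begin{proof}
The ball estimate and the $5r$-covering lemma give
$C^{-1}\mu\le\Hm^\alpha\le C\mu$. Since $\mu$ is doubling at small scales, the
Vitali covering theorem and the Lebesgue differentiation theorem hold for it
\cite[Ch.~1]{Heinonen}. Covering almost all of an open set by small disjoint
balls inside it gives $\Hm^\alpha\le\mu$ on open sets, and hence on Borel sets.
In case (a), the reverse inequality follows from the definition of
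$\Hm^\alpha$. In case (b), Theorem~\ref{thm:kirchheim} gives
$d\Hm^\alpha/d\mu=1$ almost everywhere.
\end{proof}

\subsection{Definitions from Metric Geometry}

We write $\Sp^k$ for the unit sphere with its angular distance. Let $L$ be a
compact metric space, and put $\bar d=\min(d,\pi)$. The \emph{cone} $C(L)$ is
$[0,\infty)\times L$ with $\{0\}\times L$ collapsed to an apex, with distance
given by
\[
d\big((s,x),(t,y)\big)^2=s^2+t^2-2st\cos\bar d(x,y).
\]
For $z=(s,x)$ we write $rz=(rs,x)$. The \emph{suspension} $\Sigma L$ is
$[0,\pi]\times L$ with both ends collapsed, with distance given by
\[
\cos d\big((s,x),(t,y)\big)=\cos s\cos t+\sin s\sin t\cos\bar d(x,y).
\]
Both are geodesic when $L$ is, and we have $C(\Sp^k)=\R^{k+1}$ and
$\Sigma\Sp^k=\Sp^{k+1}$ \cite[\S3.6]{BBI}.

\begin{definition}[Conical Space]\label{def:conical}
A \emph{conical space} of dimension $0$ is a nonempty finite set whose distinct
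points are at infinite distance. A conical space of dimension $n\ge1$ is a
nonempty compact length space $\X$, with infinite distance allowed between
components, that has the following property. Every $x\in\X$ has a \emph{link}
$L_x$, which is a conical space of dimension $n-1$, and for every
$\varepsilon>0$ there is a $(1+\varepsilon)$-bi-Lipschitz map from a
neighborhood of the apex of $C(L_x)$ onto a neighborhood of $x$ that sends the
apex to $x$. The point $x$ is \emph{regular} if $(L_x,\bar d)$ is isometric to
$\Sp^{n-1}$, and \emph{singular} otherwise.
\end{definition}

Examples include compact Riemannian manifolds with boundary or corners,
Riemannian orbifolds, pure Euclidean simplicial complexes, and stratified
spaces with iterated edge metrics \cite{BKMR}. A conical space without singular
points is a closed topological manifold. Induction on the dimension and
compactness give a constant $C=C(\X)$ with
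\begin{equation}\label{eq:ahlfors}
C^{-1}r^n\le\Hm^n(B(x,r))\le Cr^n\qquad(x\in\X,\ 0<r\le1).
\end{equation}
Bounds of the same form hold on each $C(L_x)$ for all radii.

\subsection{The Manifold Density Function}

Let $\X$ be compact with $0<\Hm^\alpha(\X)<\infty$. A \emph{uniform sample} $X$
consists of $m$ independent points drawn from normalized Hausdorff measure. The
local estimator of \cite{HQSFR} and its population version are
\[
\widehat K_p(r)=\frac{\#(X\cap B(p,r))}{m},\qquad
K_p(r)=\frac{\Hm^\alpha(B(p,r))}{\Hm^\alpha(\X)}.
\]
The manifold score measures how close $\widehat K_p$, or its average over $p$,
is to $\omega_\alpha r^\alpha/\Hm^\alpha(\X)$ on an interval $[0,R]$. In
\cite{HQSFR} the dimension is an integer, and on curved manifolds the estimator
is first multiplied by a curvature correction.

\section{What a Perfect Score Certifies}

\subsection{Density One in Non-Integer Dimensions}

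\begin{theorem}[Fractals with a Perfect Score]\label{thm:fractal}
For every real $\alpha\ge9$, there are a compact metric space $\X$ and $R>0$
such that
\[
\Hm^\alpha(B(x,r))=\omega_\alpha r^\alpha
\qquad\text{for all }x\in\X\text{ and }0<r\le R.
\]
The space $\X$ has a transitive isometry group and is homeomorphic to the
product of a four-torus and a Cantor set.
\end{theorem}

Throughout this subsection, we set
\[
a=\alpha-3\ge6,\qquad b=2^{1/(\alpha-4)},\qquad\text{so that}\quad b^a=2b.
\]
Let $Y$ be the group, under addition mod $2$, of sequences $c\in\{0,1\}^\Z$
with $c_j=0$ for all sufficiently large $j$. Put $|c|=\sum_jc_jb^j$ and
$d(c,c')=|c+c'|$. (The analogous space with $b=2$ appears in Bate's
classification of $1$-uniform spaces \cite{Bate}.) The subgroups
$Y_J=\{c:c_j=0\text{ for }j\ge J\}$ are open Cantor sets, and every bounded set
lies in one of them. Let $\nu$ be a Haar measure on $Y$. The shift multiplies
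distances by $b$ and measures by $2$.

Give $Z=\R\times Y$ the distance $|x-x'|+d(c,c')$ and the measure
$\lambda=\mathrm{Leb}\times\nu$. Every ball of radius $r$ in $Z$ has measure
\begin{equation}\label{eq:V}
V(r)=2\int_Y(r-|c|)_+\,d\nu(c),\qquad\text{and}\qquad V(br)=b^aV(r).
\end{equation}
We first show that no subset of $Z$ of diameter $2r$ has larger measure. This
is a relative of Kleitman's diameter theorem \cite{Kleitman}, and the proof
uses the functions from Isbell's construction of the injective hull
\cite{Isbell}. Call a real function $g$ on a metric space \emph{admissible} if
it is $1$-Lipschitz and $g(c)+g(c')\ge d(c,c')$ for all $c,c'$.

\begin{lemma}[Averaging on Cubes]\label{lem:cube}
Give a finite cube $Q=\{0,1\}^I$ the distance $\sum_jw_j|c_j-c_j'|$, where
$w_j>0$. If $g$ is admissible on $Q$ and $\Phi\colon\R\to\R$ is convex and
nonincreasing, then
\[
\sum_{c\in Q}\Phi(g(c))\le\sum_{c\in Q}\Phi(d(0,c)).
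\]
\end{lemma}
\begin{proof}
We use induction on $|I|$. If $I$ is empty, the claim holds because $g\ge0$.
Otherwise write $Q=Q'\times\{0,1\}$, let $w$ be the last weight, and put
\[
h(c)=\tfrac12\big(g(c,0)+g(c,1)-w\big).
\]
The function $h$ is $1$-Lipschitz on $Q'$. It is admissible because
$g(c,0)+g(c',1)$ and $g(c,1)+g(c',0)$ are both at least $d(c,c')+w$. The
numbers $g(c,0)$ and $g(c,1)$ have sum $2h(c)+w$ and differ by at most $w$.
By convexity,
\[
\Phi(g(c,0))+\Phi(g(c,1))\le\Phi(h(c))+\Phi(h(c)+w).
\]
Now apply the inductive hypothesis to $h$ and the convex nonincreasing function
$u\mapsto\Phi(u)+\Phi(u+w)$.
\end{proof}

\begin{lemma}[Isodiametric Inequality in $Z$]\label{lem:isoZ}
If $A\subset Z$ is compact and $\diam A\le2r$, then $\lambda(A)\le V(r)$.
\end{lemma}
\begin{proof}
Assume $A\ne\emptyset$. Let $E\subset Y_J$ be its projection to $Y$, and let
$\ell(e)$ be the diameter of its fiber over $e\in E$. Two compact subsets of
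$\R$ with diameters $\ell$ and $\ell'$ contain points, one in each, at distance
at least $(\ell+\ell')/2$. Hence $g_0=r-\ell/2$ satisfies
$g_0(e)+g_0(e')\ge d(e,e')$ on $E$. By the triangle inequality,
\[
g(c)=\inf_{e\in E}\big(g_0(e)+d(e,c)\big)
\]
is admissible on $Y$. Also $g\le g_0$ on $E$, so
\[
\lambda(A)\le2\int_{Y_J}(r-g(c))_+\,d\nu(c).
\]
Apply Lemma~\ref{lem:cube}, with $\Phi(u)=(r-u)_+$, to the cube of sequences
supported in $[-M,J)$. As $M\to\infty$, averages of a continuous function over
these cubes converge to its average over $Y_J$. Therefore
$\lambda(A)\le2\int_{Y_J}(r-|c|)_+\,d\nu\le V(r)$.
\end{proof}

By \eqref{eq:V}, the function $V(r)/r^a$ is periodic in $\log r$, but it need
not be constant. To remove the oscillation we take a product with $\R^3$,
shaped so that the slices of every ball sweep out exactly one period with
uniform weight. Put
\[
s_0=(b^a-1)^{1/3},\qquad\psi(s)=(1+s^3)^{-1/a}\quad(0\le s\le s_0).
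\]
The function $\psi$ decreases from $1$ to $1/b$.

\begin{lemma}[The Averaging Norm]\label{lem:norm}
The set $\{(s,u):|s|\le s_0,\ |u|\le\psi(|s|)\}$ is the unit ball of a norm $N$
on $\R^2$ that is nondecreasing in $|s|$ and in $|u|$.
\end{lemma}
\begin{proof}
It suffices to show that $\psi$ is concave. We have
\[
\psi''(s)=-\frac{3s}{a}\,(1+s^3)^{-2-1/a}\Big(2-\big(1+\tfrac3a\big)s^3\Big).
\]
Here $1+3/a\le3/2$. Also $b\le2^{1/5}<7/6$, so $s^3\le2b-1<4/3$. The last
factor is therefore positive.
\end{proof}

Give $W=\R^3\times Z$ the translation-invariant distance
$N\big(|p-p'|,d(z,z')\big)$ and the measure $\mu=\mathrm{Leb}\times\lambda$.

\begin{lemma}[Exact Volumes in $W$]\label{lem:W}
There is $\kappa>0$ such that every ball of radius $r$ in $W$ has measure
$\kappa r^\alpha$. Every compact set of diameter at most $2r$ has measure at
most $\kappa r^\alpha$.
\end{lemma}
\begin{proof}
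Slice the ball over $\R^3$ and substitute $u=\psi(s)$, so that $s^3=u^{-a}-1$:
\begin{align*}
\mu(B(0,r))&=\int_{|p|\le s_0r}V\big(r\psi(|p|/r)\big)\,dp
=\omega_3r^3\int_0^{s_0}V(r\psi(s))\,3s^2\,ds\\
&=a\omega_3r^3\int_{1/b}^1V(ru)\,u^{-a-1}\,du
=a\omega_3\,r^{\alpha}\int_{r/b}^{r}\frac{V(t)}{t^a}\,\frac{dt}{t}.
\end{align*}
The last integral runs over one full period, so it does not depend on $r$.

Now let $A\subset W$ be compact with $\diam A\le2r$. We use the classical
central symmetrization in the first factor:
\[
A'=\Big\{\big(\tfrac12(p-p'),z\big):(p,z)\in A,\ (p',z)\in A\Big\}.
\]
This set is compact. The Brunn--Minkowski inequality in $\R^3$, applied for
each $z$, gives $\mu(A')\ge\mu(A)$. We also have $\diam A'\le2r$, because $N$
is monotone and
\[
\big|\tfrac12(p_1-p_1')-\tfrac12(p_2-p_2')\big|
\le\max\big(|p_1-p_2|,\,|p_1'-p_2'|\big).
\]
If $(p,z)$ and $(p,z')$ lie in $A'$, then so does $(-p,z')$. Hence
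$N(2|p|,d(z,z'))\le2r$, which means that $|p|\le s_0r$ and
$d(z,z')\le2r\psi(|p|/r)$. By Lemma~\ref{lem:isoZ}, the slice of $A'$ over $p$
has measure at most $V(r\psi(|p|/r))$. Integrating over $p$ gives
$\mu(A')\le\mu(B(0,r))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fractal}]
By Lemma~\ref{lem:W} and Lemma~\ref{lem:recognize}(a),
$\Hm^\alpha=(\omega_\alpha/\kappa)\mu$ on $W$. So all balls in $W$ have the
required measure. Let $\X$ be the quotient of the open subgroup
$\R^4\times Y_0\subset W$ by the lattice $\Z^4$, with the quotient distance.
This is a compact group with an invariant metric, and its sufficiently small
balls are isometric to balls of $W$.
\end{proof}

\subsection{Singular Geodesic Spaces with a Perfect Score}

The spaces above are disconnected, whereas manifold learning aims to produce
geodesic distances. We next show that being geodesic is not enough.

\begin{definition}[Spherical Measure]
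For $k\ge1$, let $\sigma_k$ be the probability law on $[0,\pi]$ with density
proportional to $\sin^{k-1}t$. Let $\sigma_0$ be uniform on $\{0,\pi\}$. A
Borel probability measure $\nu$ on a compact metric space $L$ is
\emph{$k$-spherical} if $\bar d(x,\cdot)$ has law $\sigma_k$ under $\nu$ for
every $x\in L$.
\end{definition}

The normalized volume of $\Sp^k$ is $k$-spherical.

\begin{lemma}[Cones and Suspensions]\label{lem:cone}
A probability measure $\nu$ on $L$ is $k$-spherical if and only if
$t^k\,dt\,d\nu$ is $(k+1)$-uniform on $C(L)$. In that case, the normalization
of $\sin^kt\,dt\,d\nu$ is $(k+1)$-spherical on $\Sigma L$.
\end{lemma}
\begin{proof}
In both spaces, the measure of $B((s,x),r)$ depends only on $s$, $r$ and the
law of $\bar d(x,\cdot)$. If $\nu$ is $k$-spherical, it therefore has the same
value as for $L=\Sp^k$.

Conversely, suppose the measure on $C(L)$ is uniform. Then the integral of
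$e^{-d(z,\cdot)^2/2}$ does not depend on $z$. Taking $z=(s,x)$ and writing
$\gamma_j=\int_0^\infty t^{j+k}e^{-t^2/2}dt>0$, we get
\[
\sum_{j\ge0}\frac{\gamma_js^j}{j!}\int_L\cos^j\bar d(x,y)\,d\nu(y)
=\gamma_0e^{s^2/2}\qquad(s\ge0).
\]
This identity determines all moments of $\cos\bar d(x,\cdot)$, and it also
holds on $\Sp^k$. Hence $\bar d(x,\cdot)$ has law $\sigma_k$.
\end{proof}

After a Fourier transform, the next identity is Legendre's duplication formula.
We give a direct proof.

\begin{lemma}[Duplication]\label{lem:dup}
Let $k\ge1$. If $A$ and $B$ are independent with laws $\sigma_k$ and
$\sigma_{k+1}$, then $(A+B)/2$ has law $\sigma_{2k+1}$.
\end{lemma}
\begin{proof}
Put $T=\min(\theta,\pi-\theta)$. The density of $(A+B)/2$ at $\theta$ is
proportional to
\[
\int_{-T}^{T}\sin^{k-1}(\theta+t)\sin^k(\theta-t)\,dt
=\int_{-T}^T(\sin^2\theta-\sin^2t)^{k-1}
(\sin\theta\cos t-\cos\theta\sin t)\,dt.
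\]
The odd part of the integrand contributes nothing. Substituting
$\sin t=u\sin\theta$ leaves $\sin^{2k}\theta\int_{-1}^1(1-u^2)^{k-1}du$.
\end{proof}

\begin{theorem}[Singular Spaces with a Perfect Score]\label{thm:singular}
Let $n\ge4$. There is a compact geodesic space in which every ball has the same
$\Hm^n$-measure as a ball of the same radius in $\Sp^n$. There is also a proper
geodesic space in which every ball of every radius $r$ has $\Hm^n$-measure
$\omega_nr^n$. Both are $n$-rectifiable, and neither is a topological manifold,
or even a homology manifold.
\end{theorem}
\begin{proof}
Give $M=\Sp^1\times\Sp^2$ the distance $\frac12(d_{\Sp^1}+d_{\Sp^2})$. This
space is geodesic, and its product probability measure is $3$-spherical by
Lemma~\ref{lem:dup}. Let $L=\Sigma^{n-4}M$. By Lemma~\ref{lem:cone}, $\Sigma L$
carries an $n$-spherical measure and $C(L)$ carries an $n$-uniform measure.
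Both spaces are geodesic. They are locally Lipschitz images of products of $M$
with $n-3$ intervals, so they are $n$-rectifiable.
Lemma~\ref{lem:recognize}(b) identifies the two measures, suitably scaled, with
$\Hm^n$.

At a pole of $\Sigma L$, or at the apex of $C(L)$, the local homology in degree
$j$ is $\widetilde H_{j-1}(L)=\widetilde H_{j-n+3}(M)$. This is nonzero in the
three degrees $n-2$, $n-1$ and $n$, which is impossible in a homology manifold.
\end{proof}

\subsection{Rigidity of the Round Sphere}

The space $M$ above is a Finsler manifold. We now show that it has no
Riemannian counterpart, even among nonsmooth spaces.

\begin{theorem}[Sphere Rigidity]\label{thm:sphere}
Let $k\ge1$, and let $L$ be a compact geodesic space with a $k$-spherical
measure $\nu$. Suppose that, for every $\varepsilon>0$, every point has a
neighborhood that is $(1+\varepsilon)$-bi-Lipschitz to an open subset of
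$\R^k$. Then $L$ is isometric to $\Sp^k$.
\end{theorem}

For smooth metrics, this follows from Lemma~\ref{lem:antipode} below and the
equality case of Berger's isoembolic inequality \cite{Berger}. The links of a
conical space need not be smooth, so we cannot use Jacobi fields. We instead
map $L$ into a Hilbert sphere and bound the volume of the image from both
sides. The upper bound, by a trace, is in the spirit of \cite{BCG,BI}. The
lower bound is the classical combination of a Borsuk--Ulam property with
Crofton's formula. In the next two lemmas, $L$ is as in the theorem.

\begin{lemma}[Antipodes]\label{lem:antipode}
There is a free isometric involution $x\mapsto x^*$ of $L$ such that
\begin{equation}\label{eq:antipode}
d(x,y)+d(x^*,y)=\pi\qquad\text{for all }x,y\in L.
\end{equation}
\end{lemma}
\begin{proof}
The measure $\nu$ has full support, so the open null set $\{d(x,\cdot)>\pi\}$
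is empty. Since $\sigma_k$ has mass near $\pi$, compactness gives a point $x^*$
with $d(x,x^*)=\pi$. For $0<r<\pi$, the balls $B(x,r)$ and $B(x^*,\pi-r)$ meet
in a null set and their measures sum to one. Their union is closed, so it is
all of $L$. Thus $d(x,y)>r$ implies $d(x^*,y)\le\pi-r$. With the triangle
inequality this gives \eqref{eq:antipode}, and the other claims follow from
that identity.
\end{proof}

\begin{lemma}[Borsuk--Ulam Property]\label{lem:BU}
Every continuous map $f\colon L\to\R^k$ with $f(y^*)=-f(y)$ has a zero.
\end{lemma}
\begin{proof}
Such maps are the sections of the rank $k$ vector bundle $(L\times\R^k)/\pm$
over the closed connected $k$-manifold $L/{*}$. It suffices to find one section
that vanishes only in the interior of a closed coordinate ball and has odd
degree on its boundary. Indeed, by excision that degree mod $2$ is the top
Stiefel--Whitney class of the bundle evaluated on $L/{*}$. This class is zero
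if some section has no zeros \cite[\S\S4, 8, 9]{MS}.

Fix $x\in L$ and put $\tau=2k$. Use a $(1+\varepsilon)$-bi-Lipschitz chart to
identify a neighborhood of $x$ with a subset of $\R^k$, with $x=0$. Let $D$ be
the closed Euclidean ball of radius $2\tau\rho$ about $0$. For small
$\varepsilon$ and then small $\rho>0$, the ball $D$ lies in the chart, contains
$B(x,\tau\rho)$ in its interior, and is disjoint from $D^*$. Define
\[
G_i(y)=d(y,-\rho e_i)-d(y,\rho e_i),\qquad i=1,\dots,k.
\]
By \eqref{eq:antipode}, $G(y^*)=-G(y)$. Below, $o(1)$ denotes a quantity that
tends to zero with $\varepsilon$, uniformly in $y$ and $\rho$.

Let $y$ lie outside the interiors of $D$ and $D^*$. Choose $p$ and $q$ at
distance $\tau\rho$ from $x$ on shortest paths from $x$ to $y$ and to $y^*$,
respectively. Using \eqref{eq:antipode},
\[
d(y,p)=d(y,x)-\tau\rho,\qquad d(y,q)=d(y,x)+\tau\rho.
\]
Hence $d(p,q)=2\tau\rho$, and for every $z\in L$,
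\begin{equation}\label{eq:sandwich}
\tau\rho-d(z,q)\le d(y,z)-d(y,x)\le d(z,p)-\tau\rho.
\end{equation}
Put $\xi=p/|p|$. Then $p/\rho=\tau\xi+o(1)$, and the parallelogram law gives
$q/\rho=-\tau\xi+o(1)$. For unit vectors $v$ we have
$|\tau\xi\mp v|\le\tau\mp\langle\xi,v\rangle+1/\tau$. So \eqref{eq:sandwich}
yields
\[
\big|d(y,\rho v)-d(y,x)+\rho\langle\xi,v\rangle\big|\le\rho\,(1/\tau+o(1)).
\]
Taking $v=\pm e_i$, we obtain
\[
|G(y)-2\rho\xi|\le2\rho\,\big(\sqrt k/\tau+o(1)\big)\le\rho\,(1+o(1)).
\]
Thus $G(y)\ne0$ when $\varepsilon$ is small. If $y\in\partial D$, then $p$ is
an approximate midpoint of $0$ and $y$, so $\xi=y/|y|+o(1)$. Hence
$\langle G(y),y\rangle>0$ on $\partial D$, and $G$ has degree one there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
By Lemma~\ref{lem:recognize}(b), $\Hm^k=\Hm^k(\Sp^k)\,\nu$ on $L$. For each
$\varepsilon=1/j$, finitely many $(1+\varepsilon)$-bi-Lipschitz charts cover
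$L$, and all transition maps are differentiable almost everywhere. So the norms
$|\cdot|_x$ of Theorem~\ref{thm:kirchheim} are Euclidean almost everywhere.
They form a measurable Riemannian metric whose volume is $\Hm^k$. Define
\[
F\colon L\to L^2(\nu),\qquad F(x)=\sqrt{k+1}\,\cos d(x,\cdot).
\]
This map is Lipschitz and satisfies $F(x^*)=-F(x)$. Since
$\int\cos^2t\,d\sigma_k=1/(k+1)$, we have $\|F(x)\|=1$.

\emph{Upper bound.} By the theorems of Rademacher and Fubini, for almost every
$x$ the function $d(\cdot,y)$ is differentiable at $x$ for $\nu$-almost every
$y$, with gradient of length at most one. By dominated convergence, $F$ is
differentiable at such $x$, and the squared Hilbert--Schmidt norm of its
differential is
\[
(k+1)\int_L\sin^2d(x,y)\,|\nabla_xd(x,y)|^2\,d\nu(y)\le k.
\]
By the AM--GM inequality, the Jacobian satisfies $JF\le1$, with equality only
where $dF$ is an isometry.

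\emph{Lower bound.} Let $0<\delta<1$. As $F(L)$ is compact, there is an
orthogonal projection $P$ of finite rank greater than $k$ with
$\|PF\|\ge1-\delta$ on $L$. Let $E$ be the image of $PF/\|PF\|$. By
Lemma~\ref{lem:BU}, every linear subspace of codimension $k$ in the range of
$P$ meets $E$ in at least two points. By Crofton's formula
\cite[3.2.48]{Federer}, the average number of intersection points is
$2\Hm^k(E)/\Hm^k(\Sp^k)$. With the area formula, this gives
\[
\Hm^k(L)=\Hm^k(\Sp^k)\le\Hm^k(E)\le(1-\delta)^{-k}\int_LJF\,d\Hm^k.
\]
Letting $\delta\to0$, we conclude that $dF$ is an isometry almost everywhere.

\emph{Conclusion.} Working in convex charts, we see that $F$ is locally
$(1+\varepsilon)^2$-Lipschitz for every $\varepsilon>0$. So $F$ does not
increase the length of curves. Since $L$ is geodesic, the angle between $F(x)$
and $F(y)$ is at most $d(x,y)$. Replacing $y$ by $y^*$ gives the reverse
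inequality, and thus
\[
\langle F(x),F(y)\rangle=\cos d(x,y).
\]
This identity says that the integral operator with kernel $(k+1)\cos d(x,y)$ is
an orthogonal projection fixing every $F(x)$. Its rank equals its squared
Hilbert--Schmidt norm, which is $k+1$. Hence $F$ embeds $L$ isometrically in a
copy of $\Sp^k$. The image is closed and has full measure, so it is the whole
sphere.
\end{proof}

\subsection{Soundness for Conical Spaces}

\begin{lemma}[Uniform Cones Are Flat]\label{lem:flat}
Let $L$ be a conical space of dimension $k\ge0$. If $C(L)$ carries a
$(k+1)$-uniform measure, then $(L,\bar d)$ is isometric to $\Sp^k$.
\end{lemma}
\begin{proof}
Dilations of the cone take uniform measures to uniform measures. By
Christensen's theorem, the given measure is homogeneous of degree $k+1$. It is
therefore a multiple of $t^k\,dt\,d\nu$ for a probability measure $\nu$, which
is $k$-spherical by Lemma~\ref{lem:cone}.

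We now use induction on $k$. If $k=0$, every point has mass $1/2$, so $L$ has
two points. Let $k\ge1$. As in Lemma~\ref{lem:antipode}, all distances in $L$
are at most $\pi$, so $L$ is geodesic. Fix $x\in L$. Choose maps $\phi_i$ as in
Definition~\ref{def:conical} with $\varepsilon=1/i$. Choose $\rho_i\to0$ so
that the domain and image of $\phi_i$ contain the balls of radius $i\rho_i$
about the apex and about $x$. Define measures on an exhaustion of $C(L_x)$ by
\[
\mu_i(A)=\rho_i^{-k}\,\nu\big(\phi_i(\rho_iA)\big).
\]
There is a constant $c>0$ such that $\mu_i(B(z,r))\to cr^k$ for every $z$ and
$r$. A subsequence thus converges weakly to a $k$-uniform measure on $C(L_x)$.
By induction, $x$ is regular. Since $x$ was arbitrary,
Theorem~\ref{thm:sphere} applies to $L$.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Let $\X$ be a conical space of dimension $n\ge1$.
\begin{enumerate}
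\item[(a)] If $\X$ has no singular point, then
$\Hm^n(B(x,r))/(\omega_nr^n)\to1$ uniformly in $x$ as $r\to0$.
\item[(b)] If $\X$ has a singular point, there are $\delta,\eta>0$ with the
following property. For every sufficiently small $r$, there are
$x_1,x_2\in\X$ such that
\[
K_{p_1}(r)\ge(1+2\delta)\,K_{p_2}(r)\qquad
\text{for all }p_1\in B(x_1,\eta r)\text{ and }p_2\in B(x_2,\eta r).
\]
\end{enumerate}
In particular, if $\sup_pK_p(r)/\inf_pK_p(r)\to1$ along some sequence of radii
tending to zero, then $\X$ is a closed manifold.
\end{theorem}
\begin{proof}
For (a), cover $\X$ by finitely many $(1+\varepsilon)$-bi-Lipschitz Euclidean
charts, for each $\varepsilon>0$.

For (b), let $x$ be singular. By Lemma~\ref{lem:flat}, $\Hm^n$ is not uniform
on $C(L_x)$. Every ball in the cone is a dilate of a unit ball, so there are
$z_1,z_2$ with $\Hm^n(B(z_1,1))>\Hm^n(B(z_2,1))$. By homogeneity, $\Hm^n$ has
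the form $t^{n-1}\,dt\,d\nu$ on the cone. Each ray meets a metric sphere at
most twice, so spheres are null, and the measure of a ball is continuous in its
radius. Hence, for small $\delta,\eta>0$,
\[
\Hm^n(B(z_1,1-2\eta))\ge(1+3\delta)\,\Hm^n(B(z_2,1+2\eta)).
\]
Take a map $\phi$ as in Definition~\ref{def:conical}, with $\varepsilon$ small
in terms of $\delta$, $\eta$ and $n$. For small $r$, put $x_i=\phi(rz_i)$. Then
\[
B(p_1,r)\supset\phi\big(rB(z_1,1-2\eta)\big),\qquad
B(p_2,r)\subset\phi\big(rB(z_2,1+2\eta)\big).
\]
Since $\phi$ changes $\Hm^n$ by a factor of at most $(1+\varepsilon)^n$, the
claim follows.
\end{proof}

\section{Properties of the Test}
We translate the results to finite samples, and then examine the hypotheses.

\subsection{Finite Samples}

\begin{corollary}[Detection at One Radius]\label{cor:test}
Let $X$ be a uniform sample of size $m$ from a conical space $\X$ of dimension
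$n\ge1$. Suppose that $r_m\to0$ and $mr_m^n/\log m\to\infty$, and put
\[
T_m=\frac{\max_{p\in X}\widehat K_p(r_m)}{\min_{p\in X}\widehat K_p(r_m)}.
\]
If $\X$ has no singular point, then $T_m\to1$ in probability. Otherwise there
is $\delta=\delta(\X)>0$ such that $\mathbb P(T_m>1+\delta)\to1$.
\end{corollary}
\begin{proof}
Given a sample point $p$, the count $m\widehat K_p(r_m)-1$ is binomial with
mean $(m-1)K_p(r_m)$. By \eqref{eq:ahlfors}, this mean divided by $\log m$
tends to infinity, uniformly in $p$. The Chernoff bound and a union bound give
\[
\max_{p\in X}\big|\widehat K_p(r_m)/K_p(r_m)-1\big|\to0
\quad\text{in probability}.
\]
Theorem~\ref{thm:sound}(a) now gives the first claim. By \eqref{eq:ahlfors},
both balls $B(x_i,\eta r_m)$ of Theorem~\ref{thm:sound}(b) contain sample
points with probability tending to one. This gives the second claim.
\end{proof}

The statistic $T_m$ is computed from the distance matrix in $O(m^2)$ time. On
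the compact space of Theorem~\ref{thm:singular}, the same concentration
argument gives $T_m\to1$. Indeed, for each sample point $p$, the entire random
function $\widehat K_p$ has the same law there as on $\Sp^n$, for every $m$.

\subsection{The Role of the Hypotheses}

Three features of the soundness results are necessary. First, the distance must
be \emph{geodesic}. The Kowalski--Preiss cone $\{x_4^2=x_1^2+x_2^2+x_3^2\}$
carries a $3$-uniform measure for the chordal distance \cite{KP}, while
Lemma~\ref{lem:flat} shows that it carries none for the geodesic distance.
Intrinsic ball counts therefore see singularities that ambient ball counts
miss. Second, the distance must be \emph{Riemannian}. For $n=4$, the only
singularities in Theorem~\ref{thm:singular} are cone points over a closed
Finsler manifold. Third, one must compare \emph{different centers at the same
radius}. The cone over any closed Riemannian manifold with the dimension and
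volume of $\Sp^{n-1}$ has density one at every point.

\section{Discussion}

A perfect manifold score does not by itself certify an integer dimension, and
for geodesic distances it does not certify a manifold. It does certify a
manifold among Riemannian spaces with conical singularities.

Several questions remain. The bound $\alpha\ge9$ enters only through
Lemma~\ref{lem:norm}, and we do not know how small a non-integer dimension with
density one can be. We do not know whether a geodesic space can carry an
$\alpha$-uniform measure with $\alpha\notin\Z$, or whether
Theorem~\ref{thm:singular} extends to $n=2,3$. Theorem~\ref{thm:sound} does not
cover cusps, and its gap $\delta$ depends on the space. Finally, our examples
are not Riemannian, so they do not decide the Gray--Vanhecke conjecture
\cite{GV} that a Riemannian manifold whose small balls have Euclidean volume is
flat.

\end{document}
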